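# Can Congestion Make Deferral Easier to Learn? Minimax Regret when Experts Review in Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that pairs a large language model (LLM) with a queue of human experts must learn, from the queries it defers, when the LLM can be trusted. For $K$ confidence levels and horizon $T$, Saketos et al. (2026) showed that the minimax regret is $\sqrt{KT}$, up to logarithms and factors that depend on the queue. We ask how it depends on the way the experts work. For every service law whose batch size is new better than used, we show that the minimax regret is $\sqrt{K\theta_TT}$, up to one logarithm and an additive start-up term. The factor $\theta_T\le1$ is explicit and depends on the probability of small batches. At equal costs and equal mean capacity, steady review and fixed-size batches give $\sqrt{KT}$, whereas batches of uniformly random size give $K^{3/5}T^{2/5}$ over a polynomially long range of horizons. Every exponent of $T$ in $[2/5,1/2]$ occurs. The reason is that such a queue enforces a margin condition on every instance. The algorithm `KL-PBD` of Saketos et al. attains all these rates without modification.

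## 1 Introduction

Human reviewers seldom watch a queue continuously. They log in, clear a batch of queries, and leave. The online deferral model of Saketos et al. (2026) allows this, since the number of reviews available in a round has an arbitrary law. Their regret bounds, however, depend on this law only through the probability $\mu$ that at least one review is available. Their upper bound has leading term $\widetilde O(\sqrt{KT})$ for every law. Their lower bound for $\mu<1$ has order $\min\{\mu^3\sqrt{KT},\mu^2c_{\rm hold}T\}$.

Consider two pools of experts with the same mean capacity, one working steadily and one in irregular batches. With which pool is the optimal deferral policy cheaper to learn? The steady pool returns labels sooner, yet the irregular pool can give polynomially smaller regret. When the batch size is random, each additional query in the queue is a little more likely to be left over. The optimal threshold therefore keeps moving as the queue fills, and no confidence level stays close to it for many deferrals.

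We prove four results.

(a) The optimal thresholds are separated by an amount that does not depend on the LLM. Consequently, any algorithm that often disagrees with the optimal policy has large regret.

(b) `KL-PBD` has regret $O((\sqrt{K\theta_TT}+K\bar B)\log T)$, where $\bar B$ is the queue capacity and the constant is universal.

(c) Every algorithm has worst-case regret $\Omega(\sqrt{K\theta_TT})-\bar B$.

(d) With uniform batches, in explicit parameter ranges, trusting scores that are miscalibrated by $\varepsilon$ costs $\widetilde O(\varepsilon^{3/2})$ per round, and a Lipschitz calibration curve has minimax regret $\widetilde\Theta(T^{4/7})$. Under immediate service the corresponding rates are $\varepsilon$ and $T^{2/3}$.

## 2 Related Work

**Deferral under limited review capacity.** The closest work is Saketos et al. (2026). We use their model, their algorithm, and the structural and concentration facts quoted below. Our upper bound refines their telescoping of value functions, and our lower bound borrows their idea of centering a hard family on its own empty-queue threshold. Lykouris and Weng (2025) obtain $\sqrt T$-type regret against a fluid benchmark, with at most one review per round.

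**Learning in admission control.** Threshold policies go back to Naor (1969) and Miller (1969). Cohen et al. (2024) and Weber et al. (2024) learn arrival or service rates when rewards are known. Boursier et al. (2021) learn unknown rewards for a server with no waiting room, with regret $\widetilde\Theta(T^{2/3})$ in the Lipschitz case. These works do not treat batch service.

**Fast rates.** The inequality in Proposition 2 has the form of the margin condition of Mammen and Tsybakov (1999) and Tsybakov (2004), and we exploit it by the usual self-bounding argument. In contextual bandits, such conditions are assumptions on the unknown instance (Rigollet and Zeevi, 2010). Curvature of the decision set or of the objective also gives fast rates (Huang et al., 2017; Fontaine et al., 2019; Bachoc et al., 2025), with constants that depend on the instance. Here the margin condition is derived from the queue dynamics and holds uniformly over instances.

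## 3 Problem formulation and optimal deferral

### 3.1 LLM–expert model with batch review

The confidence levels $J_t\in\{0\}\cup[K]$ are i.i.d. with law $\omega$, where $0$ means that no query arrives. At level $j$ the LLM is correct with probability $h_j$, independently across rounds, and $h_0:=1$. The learner accepts the answer ($A_t=0$) or defers it ($A_t=1$). It must accept if $J_t=0$ or $B_t=\bar B$. The queue follows
$$B_1=0,\qquad B_{t+1}=(B_t+A_t-C_t)^+ .$$
The capacities $C_t$ are i.i.d. copies of a nonnegative integer variable $C$, independent of the queries, with $\mu:=\mathbb P(C\ge1)>0$. The correctness label of a query is revealed only when it is reviewed. The review order does not depend on unrevealed labels.

We take the cost of an error as the unit and write $c:=c_{\rm hold}\ge0$. With review cost $c_{\rm exp}\ge0$, a round has expected cost
$$\ell_h(b,j,a):=cb+c_{\rm exp}a+(1-h_j)(1-a).$$
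The terminal cost is $D(B_{T+1})$, where $D(0)=0$ and $D(b)=cb+\mathbb E D((b-C)^+)$. The function $D$ is nondecreasing and convex.

Only $h$ is unknown. Let $S(\pi)$ be the expected total cost that an algorithm $\pi$ saves relative to never deferring. Its regret is $R_T(\pi;h):=\max_{\pi'}S(\pi')-S(\pi)$, where $\pi'$ may know $h$. We assume throughout that $T\ge\max\{3,K/\mu\}$.

The *batch size* has distribution function $F(k):=\mathbb P(C\le k\mid C\ge1)$. We assume that it is *new better than used* (NBU; Barlow and Proschan, 1975), meaning that $1-F(a+k)\le(1-F(a))(1-F(k))$. Equivalently,
$$\mathbb P(a<C\le a+k)\ge F(k)\,\mathbb P(C>a)\qquad\text{for all integers }a,k\ge0.\tag{1}$$
This covers one-at-a-time service and fixed, uniform, geometric, binomial and Poisson batches.

### 3.2 Long-run optimal policy and regret decomposition

This subsection collects facts from Saketos et al. (2026, Proposition 2, Lemma 16 with its proof, and Lemma 18). Let $U_t^h(b)$ be the optimal cost from round $t$ onward when $B_t=b$ and $J_t$ has not yet been seen. With $\operatorname{sp}f:=\max f-\min f$,
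$$\operatorname{sp}(U_t^h-U_t^{h'})\le\bar B\|h-h'\|_\infty.\tag{2}$$
The limit $u:=\lim_{T\to\infty}(U_1^h-U_1^h(0))$ exists and satisfies $0\le u-D\le\bar B$. Put
$$x(q):=u(q)-u(q-1),\qquad d(b):=\mathbb E\,x(b+1-C),\qquad r_j:=1-h_j-c_{\rm exp},$$
with $x(q):=0$ for $q\le0$ and $d(\bar B):=\infty$. Both $x$ and $d$ are nonnegative and nondecreasing, and
$$x(q)=c+\mathbb E\operatorname{med}\{d(q-1),d(q),r_J\},\qquad1\le q\le\bar B.\tag{3}$$

The long-run optimal policy $\pi^\circ$ defers if and only if $r_{J_t}>d(B_t)$. An action that departs from this rule *loses* $|r_{J_t}-d(B_t)|$. Let $\mathcal D(\pi)$ be the expected total loss, and let $\psi(z):=\mathbb E(r_J-z)^+$. For every horizon,
$$S(\pi)=T\psi(d(0))-\mathcal D(\pi)+\mathbb E(u-D)(B_{T+1}).\tag{4}$$
It follows that
$$|R_T(\pi;h)-\mathcal D(\pi)|\le\bar B,\qquad \mathcal D(\pi)\le S(\pi^\circ)-S(\pi)+\bar B.\tag{5}$$

### 3.3 A margin condition created by the queue

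Our first result quantifies the monotonicity of $d$. For an integer $1\le k\le1/\mu$, set $\delta_k:=ckF(k)/4$.

**Proposition 1 (Threshold separation).** *For every $\omega$ and $h$, and every $b\ge0$ with $b+2k<\bar B$, we have $d(b+2k)\ge d(b)+2\delta_k$.*

Run $\pi^\circ$ alongside an algorithm $\pi$ on the same sequence $(J_t,C_t)$. Denote its queue and actions by $B_t^\circ$ and $A_t^\circ$.

**Proposition 2 (Margin condition).** *If $\delta_k>0$, then for every $\omega$, $h$ and $\pi$,*
$$\mathbb E\sum_{t=1}^T|A_t-A_t^\circ|\le\frac{4\mathcal D(\pi)}{\delta_k}+20\,\mu kT\log(e/\mu).$$

The right-hand side involves neither $K$ nor any gap between accuracies. Both propositions are proved in Appendix A.

## 4 The regret of `KL-PBD`

In round $t$, `KL-PBD` takes the finite-horizon optimal action for a vector $\underline h_t$ of KL lower confidence bounds with budget $\phi:=\log T+\log\log T$. Let $N_{j,t}$ count the level-$j$ labels received before round $t$. We need two properties of these bounds (Saketos et al., 2026, Lemmas 8–10). First, outside an event of probability at most $4eK\phi/T$,
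$$0\le h_j-\underline h_{j,t}\le\min\Big\{1,\sqrt{2\phi/N_{j,t}}\Big\}\quad\text{for all }j,t.\tag{6}$$
Second,
$$\mathbb E\sum_{t=2}^T\|\underline h_t-\underline h_{t-1}\|_\infty\le2K\log(1+T).\tag{7}$$

With the convention $\min\emptyset=\infty$, define
$$k_T:=\min\{k\ge1:\ c^2\mu k^3F(k)^2\,T\ge K\},\qquad \theta_T:=\min\{1,\ \mu\bar B,\ \mathbb EC,\ \mu k_T\}.$$

**Theorem 1 (Worst-case regret of `KL-PBD`).** *There is a universal constant $C_0$ such that, for every $\omega$ and $h$,*
$$R_T(\pi^{\texttt{KL-PBD}};h)\le C_0\big(\sqrt{K\theta_TT}+K\bar B\big)\log T.$$

The first three terms of $\theta_T$ bound the rate at which queries can be reviewed. A dependence on the number of observations is familiar from semi-bandits (Bachoc et al., 2025, Theorem 3). The fourth term comes from Proposition 2. It can be very small even when the experts can review a constant fraction of all queries.

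Saketos et al. charge a confidence width to every deferral. We charge it only to deferrals that the coupled optimal policy does not make, and Proposition 2 bounds their number by the regret itself. Appendix B gives the details.

## 5 Lower bound

Let $\tau:=1-c_{\rm exp}-(1-\mu)c/\mu$. As in the lower bound of Saketos et al., we assume $\tau\in(0,1)$. Put $\beta:=\frac12\min\{\tau,1-\tau\}$.

**Theorem 2 (Minimax lower bound).** *There is a universal constant $c_0>0$ such that, for every $K\ge2$, some arrival law $\omega$ satisfies*
$$\inf_\pi\sup_hR_T(\pi;h)\ge c_0\beta^{3/2}\sqrt{K\theta_TT}-\bar B.$$

Write $R_T^\star:=\sup_\omega\inf_\pi\sup_hR_T(\pi;h)$, and keep $\tau$ bounded away from $0$ and $1$. Once $\theta_TT$ exceeds a constant multiple of $K\bar B^2$, the two theorems determine $R_T^\star$ within a factor $O(\log T)$, uniformly over service laws, buffers and costs.

For one-at-a-time service, $\theta_T=\mu$ and the rate is $\sqrt{K\mu T}$, also when $c=0$. For a fixed system with $c>0$, $k_T$ eventually equals the *smallest* possible batch size. The regret then grows as $\sqrt T$ again, with a coefficient governed by the smallest batch rather than the mean batch.

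A hard instance has to defeat a patient learner, which could identify a few levels worth deferring and wait for those. Our construction tunes the arrival rate so that waiting costs as much as guessing (Appendix C).

## 6 Examples and consequences

Fix an integer $M\ge2$. Take $\bar B=M$, $c=1/(8M)$ and $c_{\rm exp}=1/4$, and let batches occur with probability $\mu=1/(2M)$.

**Corollary 1 (A continuum of exponents).** *Let $F(k)=(k/M)^\gamma$ for $k\le M$, with $\gamma\ge1$. There is a universal constant $C_1$ such that, for all $K\ge2$ and $T\ge C_1KM^{5/2}$,*
$$R_T^\star=\widetilde\Theta\Big(\sqrt{KT/M}+K^{\frac{2+\gamma}{3+2\gamma}}\,T^{\frac{1+\gamma}{3+2\gamma}}\Big).$$

The table compares three pools for odd $M$ and $C_1KM^{5/2}\le T\le KM^5$. They have the same costs, the same buffer and the same mean capacity $(M+1)/(4M)$.

| Experts | Order of $\theta_T$ | $R_T^\star$, up to a logarithm |
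|---|---|---|
| One review with probability $(M+1)/(4M)$ | $1$ | $\sqrt{KT}$ |
| Batches of size $(M+1)/2$ | $1$ | $\sqrt{KT}$ |
| Batches uniform on $\{1,\dots,M\}$ | $(K/T)^{1/5}$ | $K^{3/5}T^{2/5}$ |

Each row measures regret against the optimal policy for its own pool. The table therefore compares the cost of learning and does not rank total operating costs.

The margin condition also protects a planner that treats the confidence scores as calibrated.

**Corollary 2 (Miscalibration).** *Let $\hat\pi$ be optimal for a vector $\hat h$ with $\|\hat h-h\|_\infty\le\varepsilon$. In any system of Section 3.1, if $\delta_k\ge8\varepsilon>0$, then*
$$R_T(\hat\pi;h)\le40\,\varepsilon\mu kT\log(e/\mu)+3\bar B.$$
*For the uniform batches above and $\varepsilon\le1/256$, this gives $O((\varepsilon^{3/2}+\varepsilon/M)T\log M+M)$.*

Saketos et al. leave open how finely a confidence score should be discretized. For uniform batches we obtain a sharp answer.

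**Corollary 3 (Lipschitz calibration curves).** *Take the uniform batches above with $T^{1/7}\le M\le T^{2/7}$. Allow any finite number of levels, with known scores $z_j\in[0,1]$ and $|h_i-h_j|\le|z_i-z_j|$. The minimax regret over this class is $\widetilde\Theta(T^{4/7})$. It is attained by `KL-PBD` on $\lceil T^{2/7}\rceil$ equal score bins.*

## 7 Conclusion

Randomness in the size of review batches separates the optimal thresholds, and this lowers the worst-case cost of learning to defer. The lower tail of the batch size determines the improvement, and `KL-PBD` obtains it automatically.

Three questions remain. We have not removed the logarithm or determined the optimal start-up term. Our lower bound is for the worst arrival law, rather than for each one. Finally, we do not treat batches that violate (1). For $\gamma<1$, the formula of Corollary 1 suggests exponents down to $1/3$, which we have not proved.

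## A Proofs for Section 3

### A.1 Threshold separation

*Proof of Proposition 1.* By (3),
$$c+d(q-1)\le x(q)\le c+d(q).\tag{8}$$
Write $d(i)=(1-\mu)x(i+1)+y(i)$, where $y(i):=\mathbb E[x(i+1-C)\mathbf 1\{C\ge1\}]$ is nondecreasing. With $\xi_q:=x(q)-x(q-1)\ge0$, we have $y(i)=\sum_{q\ge1}\xi_q\,\mathbb P(1\le C\le i+1-q)$. For $i+k<\bar B$, (1) and (8) therefore give
$$\begin{aligned}y(i+k)-y(i)&\ge\sum_{q=1}^{i+1}\xi_q\,\mathbb P(i+1-q<C\le i+1-q+k)\\&\ge F(k)\sum_{q=1}^{i+1}\xi_q\,\mathbb P(C>i+1-q)\\&=F(k)\big(x(i+1)-d(i)\big)\ \ge\ cF(k).\end{aligned}$$

Let $n:=b+2k$ and $b\le i<b+k$. By (8), $x(n+1)-x(i+1)\ge d(n)-d(i+1)$. Hence
$$d(n)-d(i)\ge(1-\mu)\big(d(n)-d(i+1)\big)+cF(k),$$
which rearranges to
$$d(i+1)-d(i)+\mu\big(d(n)-d(i+1)\big)\ge cF(k).$$
Sum over the $k$ values of $i$ and use the monotonicity of $d$. This yields $(1+\mu k)(d(n)-d(b))\ge ckF(k)$, and $\mu k\le1$ finishes the proof. ∎

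### A.2 The margin condition

Write $\delta:=\delta_k$. Call a deferral *close* if $|r_{J_t}-d(B_t)|<\delta$.

**Lemma 1 (Close deferrals).** *The expected number of close deferrals of any algorithm $\pi$ is at most $\mathcal D(\pi)/\delta+5\mu kT\log(e/\mu)$.*

*Proof.* For $b<\bar B$, set $a_b:=\mathbb P(r_J\ge d(b)+\delta)$ and $s_b:=\mathbb P(r_J>d(b)-\delta)$. At queue length $b$, let $n_b$ be the expected number of rounds, $Q_b$ the expected number of close deferrals, and $\mathcal D_b$ the expected loss. Then $Q_b\le n_b(s_b-a_b)$. In particular, the states with $s_b\le\mu$ contribute at most $\mu T$ in total.

After a deferral at state $b$, the queue can return to $b$ only through a round with $C_t\ge1$. So the expected number of deferrals at $b$ is at most $\mu T+1\le2\mu T$. A query with $r_J\ge d(b)+\delta$ either produces a deferral that is not close, or loses at least $\delta$. Thus
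$$n_ba_b\le2\mu T-Q_b+\mathcal D_b/\delta.$$
Combining this with $Q_ba_b\le(s_b-a_b)n_ba_b$ gives, for $s_b>0$,
$$Q_b\le(1-a_b/s_b)(2\mu T+\mathcal D_b/\delta).$$

By Proposition 1, $s_{b+2k}\le a_b$ whenever $b+2k<\bar B$. Hence $1-a_b/s_b\le\log(s_b/s_{b+2k})$. In each residue class modulo $2k$, the states with $s_b>\mu$ form an initial segment. Bound the last term of this segment by $1$ and telescope the others. Then
$$\sum_{b:\,s_b>\mu}(1-a_b/s_b)\le2k\log(e/\mu).$$
Therefore $\sum_bQ_b\le\mu T+4\mu kT\log(e/\mu)+\mathcal D(\pi)/\delta$. ∎

*Proof of Proposition 2.* The distance $|B_t-B_t^\circ|$ starts at zero, and service never increases it. Each disagreement $A_t\ne A_t^\circ$ raises or lowers it by one before service. So at least half of all disagreements raise it. These are of two kinds.

- If $A_t=1$, $A_t^\circ=0$ and $B_t\ge B_t^\circ$, then $r_{J_t}\le d(B_t^\circ)\le d(B_t)$. Either $\pi$ loses at least $\delta$, or its deferral is close.
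- If $A_t=0$, $A_t^\circ=1$ and $B_t\le B_t^\circ$, then $r_{J_t}>d(B_t^\circ)\ge d(B_t)$. Either $\pi$ loses at least $\delta$, or the deferral of $\pi^\circ$ is close.

In expectation, at most $\mathcal D(\pi)/\delta$ rounds lose at least $\delta$. Apply Lemma 1 to $\pi$ and to $\pi^\circ$, for which $\mathcal D(\pi^\circ)=0$, and double the total. ∎

## B Proofs for Section 4

### B.1 Proof sketch

Under its pessimistic model, `KL-PBD` does at least as well as the coupled policy $\pi^\circ$. Passing to the true model changes this comparison only in rounds where their actions differ. The regret is thus controlled by the square root of the number of disagreements, which Proposition 2 in turn controls by the regret.

### B.2 Worst-case regret of `KL-PBD`

**Lemma 2 (Coupled comparison).** *For $\pi=\pi^{\texttt{KL-PBD}}$, let $\mathcal N:=\mathbb E\sum_tA_t(1-A_t^\circ)$. Then*
$$\mathcal D(\pi)\le\sqrt{8K\phi\,\mathcal N}+O(K\bar B\log T).$$

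*Proof.* Put $\Phi_s^t:=U_s^{\underline h_t}(B_s)-U_s^{\underline h_t}(B_s^\circ)$. The variables $\underline h_t$, $B_t$ and $B_t^\circ$ are determined before round $t$. The action $A_t$ attains the minimum in the Bellman equation for $\underline h_t$ at $B_t$, and $A_t^\circ$ is feasible at $B_t^\circ$. Hence
$$\mathbb E\big[\ell_{\underline h_t}(B_t,J_t,A_t)-\ell_{\underline h_t}(B_t^\circ,J_t,A_t^\circ)\big]\le\mathbb E[\Phi_t^t-\Phi_{t+1}^t].$$
We have $\Phi_1^1=0$ and $\Phi_{T+1}^T=D(B_{T+1})-D(B_{T+1}^\circ)$. By (2), $|\Phi_t^t-\Phi_t^{t-1}|\le\bar B\|\underline h_t-\underline h_{t-1}\|_\infty$.

Let $w_{j,t}:=h_j-\underline h_{j,t}$ and $w_{0,t}:=0$, so that $\ell_h(b,j,a)=\ell_{\underline h_t}(b,j,a)-w_{j,t}(1-a)$. Summing over $t$ and using (7) gives
$$S(\pi^\circ)-S(\pi)\le\mathbb E\sum_tw_{J_t,t}(A_t-A_t^\circ)+2K\bar B\log(1+T).$$

The event on which (6) fails contributes at most $4eK\phi$ to the expectation. When (6) holds, only rounds with $A_t=1$ and $A_t^\circ=0$ contribute positively. Let $n_j$ be their number at level $j$. At the $i$th of them, fewer than $\bar B$ queries are pending, so $N_{j,t}\ge i-\bar B$. Their widths therefore sum to at most $\bar B+2\sqrt{2\phi n_j}$. Sum over $j$, apply the Cauchy–Schwarz and Jensen inequalities, and conclude with (5). ∎

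*Proof of Theorem 1.* By (5), it suffices to bound $\mathcal D:=\mathcal D(\pi)$.

Every deferred query is either reviewed or left in the final queue. Thus
$$\mathcal N\le\bar B+T\min\{1,\mathbb E\min(C,\bar B)\}\le\bar B+T\min\{1,\mu\bar B,\mathbb EC\}.$$
If $\theta_T<\mu k_T$, this reads $\mathcal N\le\bar B+\theta_TT$, and Lemma 2 gives the claim.

Otherwise $\theta_T=\mu k_T\le1$. The definition of $k_T$ shows that $\delta:=\delta_{k_T}$ satisfies $K/\delta\le4\sqrt{K\theta_TT}$. Lemma 2 and Proposition 2 give
$$\mathcal D\le\sqrt{32K\phi\,\mathcal D/\delta}+\sqrt{160K\phi\,\theta_TT\log(e/\mu)}+O(K\bar B\log T).$$
The first term is at most $\mathcal D/2+16K\phi/\delta$. Since $\phi\le2\log T$ and $1/\mu\le T$, rearranging proves the theorem. ∎

## C Proofs for Section 5

### C.1 Proof sketch

We group the levels into pairs, as is common for semi-bandits (see Bachoc et al., 2025). In each pair, one accuracy lies $\delta$ below the empty-queue threshold and the other lies $\delta$ above it. Both kinds of mistake cost order $\delta$ throughout a band of order $k$ short queue lengths. A learner with small regret cannot identify most pairs, and batches keep returning its queue to this band. It must therefore make order $\mu kT$ costly guesses.

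### C.2 The hard family

Set $\alpha:=\beta/100$ and
$$k:=\Big\lceil\frac{\alpha\theta_T}\mu\Big\rceil,\qquad\theta:=\mu k,\qquad\delta:=\frac\beta2\sqrt{\frac K{\theta T}},\qquad\eta:=\frac{2cF(k-1)}\mu.$$
Then $k\le\bar B$, $\theta\ge\alpha\theta_T$ and $\delta\le\beta/2$. We claim that
$$\theta\le1,\qquad F(k-1)\le\alpha,\qquad\eta\le4\alpha,\qquad\theta\eta\le\delta/2.\tag{9}$$

This is immediate if $k=1$. If $k\ge2$, then $\mu(k-1)<\alpha\theta_T$, so $\theta<2\alpha\theta_T$ and $\mu<1/2$. Summing (1) over $a\ge0$ gives $F(k-1)\,\mathbb EC\le\mu(k-1)$, whence $F(k-1)\le\alpha$. Since $\tau>0$, we have $c/\mu\le2$, so $\eta\le4\alpha$.

For the last inequality we may assume $c>0$. Put $n:=k_T-1$. From $2\le k<2\alpha k_T$ we get $n\ge1$ and $k\le4\alpha n$. The minimality of $k_T$ then gives
$$(\theta\eta)^2\theta T\le4(4\alpha)^3c^2\mu n^3F(n)^2T<256\alpha^3K\le\beta^2K/16=(\delta/2)^2\theta T.$$

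Now define
$$p:=\theta\max\{1/16,\ \eta/\delta\},\qquad\bar v:=19p\delta/\theta.$$
By (9), $p\le1/2$ and $\delta\le\bar v\le\beta$. Form $K':=\lfloor K/2\rfloor$ pairs of levels. Give each paired level probability $p/K'$, and set $\omega_0:=1-2p$.

For $v\in[\delta,\bar v]$, each pair has a *weak* level of accuracy $\tau-v$ and a *strong* level of accuracy $\tau-v+2\delta$. An unknown sign for each pair says which is which. An unpaired level has probability zero and is weak. All accuracies lie in $[\beta,1-\beta]$, and $d$ does not depend on the signs. Weak levels have $r_j=r:=v+(1-\mu)c/\mu$, and strong levels have $r_j=r-2\delta$.

Finally, let $b_0:=\lceil k/38\rceil$ and $m:=\min\{i:F(i)\ge1/2\}$. Then $b_0\le k\le m$ and $\mathbb P(C\ge m)\ge\mu/2$.

**Lemma 3 (Cost of mistakes).** *For some $v\in[\delta,\bar v]$, the following hold.*

1. *Deferring a strong query loses at least $\delta$.*
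2. *Accepting a weak query at $b<b_0$ loses at least $\delta/2$.*
3. *If $p>\theta/16$, every deferral at $b\ge m$ loses at least $\delta$.*

*Proof.* From (8) and $d(0)=(1-\mu)x(1)$ we get $x(1)\ge c/\mu$. Using (8) again,
$$d(b)\ge(1-\mu)x(b+1)+\mu F(b)x(1)\ge(1-\mu)(c+d(b))+cF(b).$$
Hence
$$r-d(b)\le v-cF(b)/\mu.\tag{10}$$

*Centering.* We choose $v$ so that $r-d(0)=\delta$. This quantity is continuous in $v$ by (2), and at most $\delta$ at $v=\delta$ by (10). It remains to show that it is at least $\delta$ at $v=\bar v$.

The recursion for $D$ lets us charge holding costs at admission, as in Naor (1969):
$$S(\pi)=\mathbb E\sum_tA_t\big(r_{J_t}+c-g(B_t+1)\big),\qquad g(q):=D(q)-D(q-1).$$
Differencing that recursion and using convexity gives $g(b+1)\le c+\mathbb P(C\le b)\,g(b+1)$. So for $b<k$,
$$g(b+1)\le\frac c{\mu(1-F(k-1))}\le\frac c\mu+\eta.$$

Consider the policy that defers exactly the weak queries arriving when $B_t<k$. Each of its deferrals saves at least
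$$\bar v-\eta\ge18p\delta/\theta\ge\delta(2p+\theta)/\theta.$$
Over any horizon, let $f$ be its expected fraction of rounds with $B_t<k$. Reviews cannot outnumber deferrals, so $pf\ge(1-f)k\,\mathbb P(C\ge k)\ge(1-f)\theta/2$. Thus $pf\ge p\theta/(2p+\theta)$, and the policy saves at least $p\delta$ per round.

Letting the horizon grow in (4) gives $\psi(d(0))\ge p\delta$, which is impossible if $r-d(0)<\delta$. Fix $v$ with $r-d(0)=\delta$. Part 1 follows because $d$ is nondecreasing.

*Part 2.* For $1\le b<\bar B$, equation (3) and $d(b-1)\ge(1-\mu)x(b)$ give
$$\psi(d(b-1))-\psi(d(b))=x(b)-c-d(b-1)\le\mu x(b)-c.$$
If $d(b-1)\le r$, then (3) gives $x(b)\le c+r=v+c/\mu$, so this difference is at most $\mu v$. Otherwise the difference is zero. For $b<b_0$ we have $b<k/38$, and therefore
$$p(r-d(b))^+=\psi(d(b))\ge p\delta-\mu\bar vk/38=p\delta/2.$$

*Part 3.* Here $v\le\bar v=19\eta\le38\alpha c/\mu\le c/(4\mu)$. For $b\ge m$, (10) gives $d(b)-r\ge c/(2\mu)-v\ge v\ge\delta$. ∎

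### C.3 Worst-case regret lower bound

*Proof of Theorem 2.* Fix an algorithm, and draw the signs independently and uniformly. All expectations below, including $\mathcal D:=\mathcal D(\pi)$, average over the signs. We show that
$$\mathcal D\ge\delta\theta T/10240.\tag{11}$$
Since $\delta\theta T\ge\frac\beta2\sqrt{\alpha K\theta_TT}$, the theorem then follows from (5). Suppose that (11) fails.

**Most signs remain uncertain.** The history depends on the signs only through the revealed labels. The posterior is therefore a product over pairs. Let $\rho_{i,t}$ be the posterior probability, after round $t$, that the first level of pair $i$ is strong. Set
$$V_t:=\frac1{K'}\sum_i(2\rho_{i,t}-1)^2.$$

Reveal the labels one at a time. Suppose that the next label comes from a level that is strong with current posterior probability $\rho$. Its conditional mean $\bar h$ lies in $[\beta,1-\beta]$. By Bayes' rule, the martingale increment of $\rho$ has conditional variance
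$$\frac{4\delta^2\rho^2(1-\rho)^2}{\bar h(1-\bar h)}\le\frac{2\delta^2\rho}\beta.$$
The expected sum of $\rho$ over all revealed labels is the expected number of labels from strong levels. By Lemma 3(1), this is at most $\mathcal D/\delta$. Since $K'\ge K/3$ and (11) fails,
$$\mathbb EV_T\le\frac{8\delta\mathcal D}{\beta K'}\le\frac14.$$

Let $\zeta:=T\wedge\min\{t:V_t>1/2\}$. As $V$ is a nonnegative submartingale, Doob's inequality gives $\mathbb P(\zeta<T)\le1/2$. Thus $\mathbb E\zeta\ge T/2$.

**Short queues force costly guesses.** Let $L:=\mathbb E\#\{t\le\zeta:B_t<b_0\}$. In such a round, pair $i$ arrives with probability $2p/K'$. Either action is then wrong with conditional probability at least $\rho_{i,t-1}(1-\rho_{i,t-1})$. These products have average $(1-V_{t-1})/4\ge1/8$ over $i$. Parts 1 and 2 of Lemma 3 give
$$\mathcal D\ge p\delta L/8.\tag{12}$$

**The queue is short often enough.** Let $T_1$, $T_2$ and $T_3$ be the expected numbers of rounds $t\le\zeta$ in which $B_t+A_t$ lies in
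$$[0,b_0),\qquad[b_0,\ m+b_0/2],\qquad(m+b_0/2,\ \infty),$$
respectively. Their sum is at least $T/2$, and $T_1\le L\le16pL/\theta$.

We use the following balance. For a nondecreasing function of the queue length that vanishes at zero, the total decrease caused by service up to round $\zeta$ is at most the total increase caused by deferrals. Also, $C_t\ge m$ has probability at least $\mu/2$, independently of $B_t+A_t$ and of $\{t\le\zeta\}$.

Apply the balance to $\min\{b,b_0\}$. In a round counted by $T_2$, the event $C_t\ge m$ lowers this function by at least $b_0/2$. It rises only through deferrals at $B_t<b_0$. Hence $\mu b_0T_2/4\le2pL$, and $T_2\le304pL/\theta$.

For $T_3$ there are two cases.

- If $p=\theta/16$, apply the balance to $b$ itself. It gives $\mu mT_3/2\le2pT=\theta T/8$, so $T_3\le T/4$.
- If $p>\theta/16$, apply it to $(b-m)^+$. In a round counted by $T_3$, the event $C_t\ge m$ lowers this function by at least $b_0/2$. By Lemma 3(3), its expected total increase is at most $\mathcal D/\delta$. So $T_3\le152\mathcal D/(\delta\theta)\le T/4$.

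In both cases $320pL/\theta\ge T_1+T_2\ge T/4$. Substituting into (12) yields (11), a contradiction. ∎

## D Proofs for Section 6

*Proof of Corollary 1.* The law is NBU, because $1-(a+b)^\gamma\le(1-a^\gamma)(1-b^\gamma)$ for $a,b\in[0,1]$ and $\gamma\ge1$. We have $\tau\in[1/2,3/4]$, $\mu\bar B=1/2$ and $\mathbb EC\in[1/4,1/2]$. For $k\le M$,
$$c^2\mu k^3F(k)^2=(k/M)^{3+2\gamma}/128.$$
So $\theta_T$ has order $\max\{1/M,(K/T)^{1/(3+2\gamma)}\}$. In particular, $\sqrt{K\theta_TT}$ is at least a constant times $K^{3/5}T^{2/5}\ge C_1^{2/5}KM$. For large $C_1$, this absorbs the additive terms in Theorems 1 and 2. ∎

For the first two rows of the table, $k_T$ is at least the batch size. Hence $\theta_T=\mathbb EC\ge1/4$, and again $\tau\in[1/2,3/4]$.

*Proof of Corollary 2.* Under $\hat h$, the policy $\hat\pi$ costs no more than $\pi^\circ$. Under $h$, it follows that $S(\pi^\circ)-S(\hat\pi)\le\varepsilon\,\mathbb E\sum_t|A_t-A_t^\circ|$. By (5) and Proposition 2,
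$$\mathcal D(\hat\pi)\le\mathcal D(\hat\pi)/2+20\varepsilon\mu kT\log(e/\mu)+\bar B.$$
Rearrange and use (5) again. For uniform batches, $\delta_k=(k/M)^2/32$ when $k\le M$, so we may take $k=\lceil16M\sqrt\varepsilon\rceil$. ∎

*Proof of Corollary 3.* We may assume that $T$ is large. For the upper bound, take $K=\lceil T^{2/7}\rceil$ bins. Let $\hat h$ replace each accuracy by its $\omega$-weighted bin average, ignoring levels of probability zero. Then $\|\hat h-h\|_\infty\le1/K$, and the optimal policy for $\hat h$ is the optimal policy of the binned instance.

The total regret is the regret of this policy plus the regret of `KL-PBD` in the binned instance. By Corollary 2 and Theorem 1, it is
$$\widetilde O\Big(TK^{-3/2}+\frac T{KM}+\sqrt{KT/M}+K^{3/5}T^{2/5}+KM\Big)=\widetilde O(T^{4/7}).$$

For the lower bound, use the family of Appendix C with $K=\lfloor aT^{2/7}\rfloor$ levels and scores $z_j=j/K$. Its accuracies differ by at most $2\delta=O((K/T)^{2/5})$. This is at most $1/K$ for a small enough constant $a$, so the family is Lipschitz. Its worst-case regret is $\Omega(K^{3/5}T^{2/5})-M=\Omega(T^{4/7})$. ∎
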